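# Online Layer Selection under Cross-Layer Coupling: A Tight Logarithmic Ratio for Quadratic Error and a Dichotomy for General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Layer selection saves communication in Personalized Federated Learning (pFL) by sending some layers and leaving the others stale. We ask how close an online rule can come to the cheapest schedule chosen in hindsight when the errors of different layers interact. The error is measured in a fixed norm, and real numbers are transmitted exactly. First, for every inner-product norm, we give a deterministic method that exceeds a fixed tolerance by a factor of at most $1+\epsilon$ and sends $O(\epsilon^{-4}\log(2L/\epsilon))$ times as many layers as the best schedule, where $L$ is the number of layers. The bound is independent of the layer widths, the conditioning of the norm and the number of rounds. The factor $\log L$ is necessary. The method also covers weighted, prefix and low-rank updates, and convex sets of acceptable models. Second, for convex acceptable sets and a fixed tolerance, we prove that a dimension-free polylogarithmic ratio is attainable exactly in superreflexive error spaces. For coupled $\ell_p$ errors, the worst-case ratio is polylogarithmic when $1<p<\infty$. It is $L^{\Theta(1/\alpha)}$ when $p\in\{1,\infty\}$ and the tolerance may be exceeded by a constant factor $\alpha\ge2$. The results concern communication and do not assert polynomial running time in general.

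**Index Terms**—Federated Learning, Personalization, Layer Selection, Competitive Analysis, Error Feedback.

## 1 Introduction

In Mobile Edge Computing (MEC), Personalized Federated Learning (pFL) must keep many changing vectors synchronized over slow links. In Knowledge-Aware Parameter Coaching (KAPC), proposed by Zhi *et al.* [1], the server needs each client's model, and each client needs a regularizer assembled layer by layer from those models. Their Bidirectional Layer Selection (BLS) omits some layers, and the server substitutes stale values for missing uploads. They report savings of about 11% upstream and 23% downstream at comparable accuracy. This raises the question of whether an online rule can approach the largest saving that the training trajectory allows.

There are three obstacles. First, the sender does not know the future. A change may be a lasting drift that is worth sending, or a fluctuation that is best ignored.

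Secondly, layers interact. Two stale layers can reinforce or cancel each other in the predictions, and sending one layer can compensate for another. The relevant error therefore has the form $\|A(\hat w-w)\|_p$, where $A$ mixes the layers. Replacing it by a sum of layer errors can distort the tolerance by the condition number of $A$.

Finally, the cost is not convex. A small correction to a layer costs as much as a large one, so an algorithm that moves in small steps gains nothing.

We overcome these obstacles with a Multiscale Error Feedback method (MEF). It splits the trajectory into time scales and compresses each scale separately, while all scales respond to one shared error signal. The main contributions are as follows.

- For every fixed inner-product norm and every cost satisfying Assumption 1, MEF is within a logarithmic factor of the best schedule, given any constant slack in the tolerance (Theorem 1). The factor is optimal even for randomized rules (Theorem 2).
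- For convex acceptable sets and a fixed tolerance, a superreflexive error space admits a dimension-free polylogarithmic ratio. Every other Banach space has an unbounded ratio at small slack, even with one layer (Theorems 3 and 4).
- For coupled $\ell_1$ and $\ell_\infty$ errors, the worst-case ratio is $L^{\Theta(1/\alpha)}$ when a fixed tolerance may be exceeded by a constant factor $\alpha\ge2$ (Theorem 5).
- For accumulated squared error, uncoordinated links compete with a central scheduler that allocates communication across clients, layers and rounds in hindsight. This gives a joint stationarity and communication bound for gradient-based coaching with a smooth objective (Theorem 6 and Corollary 1).

Every comparison is made on the sequence that the sender actually observes. The constants are large and have not been optimized.

Section 2 reviews related work, and Section 3 defines the model. Section 4 presents MEF, Section 5 treats general norms, and Section 6 returns to parameter coaching. Section 7 concludes. The proofs are in the appendices.

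## 2 Related Works

### 2.1 Communication-Efficient Federated Learning

Layer-wise methods decide what to send from aggregation weights, layer discrepancies or generalization bounds [1], [2], [3]. Lazy aggregation skips small changes [4], and EF21 compresses the difference between a vector and its remote copy [5]. Guarantees for compressed methods are usually expressed through a worst-case compression factor [5], [6]. Sahu *et al.* [7] show that hard thresholding is optimal for the total error of a fixed sequence of vectors to be sparsified. In our problem, each transmission also changes all later residuals.

### 2.2 Online Tracking and Convex Body Chasing

The closest model is the online tracking problem of Yi and Zhang [8]. They count messages, each of which carries the entire vector. Charging for individual layers multiplies such a guarantee by $L$.

Convex body chasing with a norm as the movement cost has a ratio linear in the dimension [9], [10], [11]. Bhattacharya *et al.* [12] use slack to obtain a logarithmic ratio for $\ell_1$ movement under nonnegative packing and covering constraints. Our slack is measured differently, our constraints may have arbitrary signs, and our costs are nonconvex. We know of no earlier polylogarithmic guarantee for arbitrarily coupled layers.

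### 2.3 Tools from Online Learning and Geometry

Lemma 1 bounds the relative concavity introduced by Liu and Barber [13]. It attains, for general costs, the constant they prove optimal for sparse thresholding. Its objective is a discrete form of Q-aggregation [14]. We also use optimistic gradient steps [15] and Haar decompositions in time, which appear in dynamic regret analysis [16]. The conversion from regret to hard constraints follows the perceptron argument.

Theorem 3 uses Maurey's sampling argument and the link between online learning and uniform convexity [17]. The negative half of Theorem 4 is a standard use of James's sequences [22]. Theorem 5 adapts the rebuilding scheme and counting of Bentley and Saxe [18]. The instance in Theorem 2 resembles the hierarchical lower bound for online facility location [19].

## 3 System Architecture and Preliminary

### 3.1 System Architecture

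A server and $N$ clients communicate over $N$ uplinks and $N$ downlinks. On each link, the sender observes a vector $w_t$ in round $t$, and the receiver holds a copy $\hat w_t$. The sender transmits $\hat w_t-\hat w_{t-1}$, which the receiver adds to its copy. Layers in which this update vanishes remain stale.

We place the origin at the shared initialization, so $\hat w_0=0$. Sections 4 and 5 concern one link.

### 3.2 The Preliminary

The parameter space is $\mathbb V=\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_L}$, and $v^l$ denotes layer $l$ of $v$. The space carries a fixed norm known to the sender.

A *coupled $\ell_p$ norm* is $\|v\|=\|Av\|_p$ for an injective matrix $A$. For example, $A$ may be the Jacobian of the predictions at a reference model, stacked on an arbitrarily small multiple of the identity. The case $p=2$ comprises all inner-product norms.

**Assumption 1 (cost).** The cost $c:\mathbb V\to[0,\infty)$ of an update is lower semicontinuous, $c(0)=0$, and $1\le c(v)\le\Lambda$ for $v\ne0$. Moreover,
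$$c(u+v)\le c(u)+c(v),\qquad c(av)\le c(v)\quad\text{for }|a|\le1.$$

This assumption holds throughout. It includes the following costs.

- *Layer selection:* $c(v)=\sum_lc_l\mathbf 1[v^l\ne0]$ with $c_l\ge1$. *Unit layer cost* means $c_l=1$, so that $\Lambda=L$.
- *Prefix selection*, as in the BLS uplink: the total size of all layers up to the deepest nonzero one.
- *Low-rank updates:* the sum over layers of the rank times the number of rows plus columns.

**Definition 1 (requests).** In round $t$, the sender receives $w_t$, a tolerance $\Delta_t>0$, and a nonempty closed convex set $\mathcal S_t\subseteq\{v:\|v-w_t\|\le\Delta_t\}$ of acceptable copies. A *ball request* has $\mathcal S_t$ equal to this ball. For a sequence $o=(o_t)$ with $o_0=0$, let
$$C(o)=\sum_tc(o_t-o_{t-1}),\qquad \mathrm{OPT}=\min\{C(o):o_t\in\mathcal S_t\text{ for all }t\ge1\}.$$

**Definition 2 (competitive ratio).** An online protocol has *slack* $\epsilon$ if $\operatorname{dist}(\hat w_t,\mathcal S_t)\le\epsilon\Delta_t$ in every round. It has *ratio* $\rho$ if $\mathbb E\,C(\hat w)\le\rho\,\mathrm{OPT}$ for every finite request sequence.

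For ball requests, slack $\epsilon$ means $\|\hat w_t-w_t\|\le\alpha\Delta_t$ with *stretch* $\alpha=1+\epsilon$. Our protocols are deterministic, so their guarantees also hold when requests react to earlier transmissions.

## 4 Multiscale Error Feedback Method

In this section, the norm comes from an inner product. Fix $\epsilon\in(0,1]$. Let $m=2^\nu$ be the least power of two with $m\ge2^{16}/\epsilon^2$, and set
$$\eta=\epsilon/64,\qquad s=4m.$$
The method also takes an integer $J\ge1$ and a price $\mu>0$.

### 4.1 Compression Operator

Given $u\in\mathbb V$ and $\lambda>0$, choose $v_1,\ldots,v_s$, with mean $\bar v$, that minimize
$$\|u-\bar v\|^2+\frac1{s(s+1)}\sum_{i=1}^s\|v_i-\bar v\|^2+\frac{2\lambda}s\sum_{i=1}^sc(v_i).\tag{1}$$
The objective is coercive and lower semicontinuous, so a minimizer exists. Define $\mathcal C_\lambda(u)=\bar v$, and note that $\mathcal C_\lambda(0)=0$. This operator nearly satisfies the variational inequality of a convex proximal map.

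**Lemma 1.** If $x=\mathcal C_\lambda(u)$, then for every $o\in\mathbb V$,
$$\langle u-x,o-x\rangle\le\frac{\|o-x\|^2}{s+1}+\lambda\Big(c(o)-\frac{c(x)}s\Big).\tag{2}$$

In general, (1) is a combinatorial problem. The analysis needs (2) only with $s$ in place of $s+1$. For the Euclidean norm and layer costs, this weaker form has an explicit solution. With $\tau_l=\sqrt{\lambda c_l/s}$, set layer $l$ to zero if $\|u^l\|\le2\tau_l$, and otherwise reduce its length by $\tau_l$.

### 4.2 Time Scales

MEF has an internal step counter $k$, distinct from the round $t$. A *dyadic block* of length $2^j$ is an integer interval $[i2^j,(i+1)2^j)$.

For $f:\mathbb Z\to\mathbb V$, write $|f|^2=\sum_k\|f(k)\|^2$. Let $\mathsf M_jf(k)$ be the mean of $f$ on the block of length $2^j$ containing $k$. Let $\mathsf P_jf(k)=\mathsf M_jf(k-2^j)$ be its mean on the preceding block. Define the bands
$$\mathsf B_j=\mathsf P_{\nu+j}-\mathsf P_{\nu+j+1}\quad(0\le j<J),\qquad \mathsf B_J=\mathsf P_{\nu+J}.$$
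They sum to $\mathsf P_\nu$.

At level $j$, a *slot* is a dyadic block of length $2^j$, and an *epoch* is a dyadic block of length $m2^j$. The band $\mathsf B_jf$ is constant on each epoch and depends only on values before that epoch.

**Lemma 2.** Every finitely supported $f$ satisfies
$$\sum_{j\ge0}|\mathsf M_jf-\mathsf P_jf|^2\le32|f|^2,\qquad \sum_{j=0}^J|\mathsf B_jf|^2\le160|f|^2.$$

These constants do not depend on $J$. This is why adding levels will increase the communication but not the error.

### 4.3 Layer Selection Procedures

Algorithm 1 outputs a point $x(k)$ and then receives a target $y(k)$ and a feedback vector $g(k)$. All sequences are zero at negative indices, so $x(0)=0$.

**Algorithm 1** The multiscale predictor at step $k$

1. For each level $j\in\{0,\ldots,J\}$ at which a slot begins at $k$:
   - Let $x^-$ and $h^-$ be the values of $x_j$ and $h_j$ in the preceding slot. Set $h_j=\mathsf P_jg(k)$.
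   - If an epoch begins at $k$, set $v=\mathsf B_jy(k)$. Otherwise set
   $$v=\frac m{m+1}\big(x^-+\eta(h_j-h^-)\big)+\frac1{m+1}\mathsf B_jy(k).$$
   - Set $x_j=\mathcal C_{\lambda_j}(v+\eta h_j)$, where $\lambda_j=\eta\mu2^{-j}$.
2. Leave the other levels unchanged, and output $x(k)=\sum_jx_j$.

Algorithm 2 advances the predictor only while its output violates the current request. The norm is scaled so that all tolerances are at most one. The counter starts at $k=0$ and persists between rounds.

**Algorithm 2** The sender in round $t$

1. While $\operatorname{dist}(x(k),\mathcal S_t)>\epsilon\Delta_t$:
   - Choose a unit vector $\phi$ with $\langle\phi,v-x(k)\rangle>\epsilon\Delta_t$ for all $v\in\mathcal S_t$.
   - Set $g(k)=\Delta_t\phi$ if $\langle\phi,\mathsf P_\nu y(k)-x(k)\rangle\ge-1$, and $g(k)=0$ otherwise.
   - Set $y(k)=w_t$, increase $k$ by one, and compute $x(k)$.
2. Set $\hat w_t=x(k)$ and transmit $\hat w_t-\hat w_{t-1}$.

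The loop runs entirely at the sender. At most one message is sent per round.

### 4.4 Competitive Analysis

The central estimate bounds the predictor's regret and its movement cost together.

**Lemma 3.** Suppose Algorithm 1 has received $y(k)$ and $g(k)$ for $0\le k<K$. Let $o(0),\ldots,o(K-1)$ be arbitrary. Extend $y,g,o$ by zero outside $[0,K)$, and put
$$z=y-o,\qquad C_o=\sum_{k=0}^{K-1}c(o(k)-o(k-1)),\qquad C_x=\sum_{k=1}^Kc(x(k)-x(k-1)).$$
Then
$$\sum_{k=0}^{K-1}\langle g(k),\mathsf P_\nu o(k)-x(k)\rangle+\frac{\mu C_x}{8m}\le\frac\epsilon4\big(|z|^2+|g|^2\big)+\mu m\Big(3JC_o+\Lambda\Big\lfloor\frac K{m2^J}\Big\rfloor\Big).\tag{3}$$

**Theorem 1 (Logarithmic ratio for every quadratic error).** Let the norm come from any inner product, and let $\Delta_t\in[1/\Gamma,1]$ for a known $\Gamma\ge1$. With $\mu=1$ and $J=\lceil\log_2(4\Lambda\Gamma^2/\epsilon)\rceil$, Algorithm 2 terminates in every round, has slack $\epsilon$, and satisfies
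$$C(\hat w)\le24m^2(J+2)\,\mathrm{OPT}=O\Big(\epsilon^{-4}\log\frac{2\Lambda\Gamma}\epsilon\Big)\mathrm{OPT}.$$
The implied constant is absolute.

For unit layer cost, a fixed tolerance and constant $\epsilon$, the ratio is $O(\log L)$ for every coupling matrix. The lemmas are proved in Appendix A and the theorem in Appendix B.

**Theorem 2 (Matching lower bound).** Let $1\le p<\infty$, $\alpha\ge1$, $b=\lceil8(2\alpha)^p\rceil+1$ and $L\ge b^2$. Consider $L$ scalar layers with the ordinary $\ell_p$ norm, unit layer cost and ball requests of tolerance one. Every randomized protocol with stretch $\alpha$ has ratio at least $(\lfloor\log_bL\rfloor-1)/4$.

The proof is in Appendix C. The instance has no coupling, so arbitrary quadratic coupling raises the worst-case ratio by at most a factor depending on the slack.

## 5 Layer Selection under General Error Norms

### 5.1 Uniformly Convex Errors

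**Assumption 2 (geometry).** There are constants $q\ge2$, $r\in(1,2]$ and $\kappa,\tau>0$ with the following properties.

(i) Some convex function $\psi$ satisfies $0\le\psi(v)\le\|v\|^q$ and
$$\psi\Big(\frac{u+v}2\Big)\le\frac{\psi(u)+\psi(v)}2-\kappa\|u-v\|^q.$$

(ii) Independent mean-zero random vectors satisfy $\mathbb E\|\sum_i\xi_i\|^r\le\tau^r\sum_i\mathbb E\|\xi_i\|^r$.

A Banach space is *superreflexive* if it has an equivalent uniformly convex norm. By Pisier's theorem [20], [21], every such space satisfies Assumption 2. Its subspaces inherit the constants. For $\ell_p$ with $1<p<\infty$, one can take $q=\max\{p,2\}$ and $r=\min\{p,2\}$, with $\kappa$ and $\tau$ depending only on $p$ [21].

**Theorem 3 (Polylogarithmic ratio).** Suppose Assumption 2 holds and $\Delta_t=1$. For $\epsilon\in(0,1]$ and $J=\lceil\log_2(4\Lambda/\epsilon)\rceil$, some deterministic protocol has slack $\epsilon$ and ratio
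$$O\Big(J\,(J/\epsilon)^{q+r/(r-1)}\Big).$$
The implied constant depends only on $q,r,\kappa,\tau$.

**Theorem 4 (Dichotomy).** For a real Banach space $X$ and convex requests of tolerance one, the following are equivalent.

1. $X$ is superreflexive.
2. For each $\epsilon\in(0,1]$ there is a constant $a$ such that every finite-dimensional subspace of $X$, with every cost satisfying Assumption 1, admits slack $\epsilon$ and ratio $a(\log_2 2\Lambda)^a$.
3. For the single-layer cost $c(v)=\mathbf 1[v\ne0]$ and slack $1/5$, the optimal randomized ratio is bounded over all finite-dimensional subspaces of $X$.

Both theorems are proved in Appendix D.

### 5.2 Absolute and Worst-Case Errors

For $p=1$ and $p=\infty$, the obstruction persists with ball requests and any constant stretch.

**Theorem 5 (Polynomial ratio).** Consider ball requests of a fixed tolerance.

(i) For every norm and integer $n\ge1$, some deterministic protocol has stretch $2n$ and ratio at most $3n\max\{2,\Lambda^{1/n}\}$.

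(ii) Let $p\in\{1,\infty\}$, $\alpha\ge1$ and $L\ge2$. There are layer dimensions and a coupled $\ell_p$ norm such that, under unit layer cost, every randomized protocol with stretch $\alpha$ has ratio at least
$$\tfrac14\big((L/2)^{1/(4\alpha+1)}-2\big).$$

The proof is in Appendix E. The layers in (ii) are exponentially wide. Table 1 collects the consequences.

**TABLE 1:** Optimal ratio for unit layer cost and ball requests of a fixed tolerance, in the worst case over layer dimensions and coupling matrices. The stretch $\alpha>1$ and the exponent $p$ are fixed.

| Error $\lVert Av\rVert_p$ | Randomized lower bound | Deterministic upper bound |
|---|---|---|
| $p=2$ | $\Omega(\log L)$ | $O(\log L)$ |
| $1<p<\infty$ | $\Omega(\log L)$ | $O\big((\log L)^{3+\max\{p,\,p/(p-1)\}}\big)$ |
| $p\in\{1,\infty\}$, $\alpha\ge2$ | $\Omega(L^{1/(4\alpha+1)})$ | $O(L^{1/\lfloor\alpha/2\rfloor})$ |

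## 6 Communication-Efficient Parameter Coaching

Convergence bounds often depend on the accumulated squared error $D(o)=\sum_{t=1}^T\|o_t-w_t\|^2$. The predictor also controls this quantity, without prescribed tolerances.

**Theorem 6 (Error–communication tradeoff).** Fix an inner-product norm, a horizon $T$, $\epsilon\in(0,1]$ and $\theta>0$. There is a deterministic online protocol such that, for all sequences $w$ and $o$,
$$D(\hat w)+\frac\theta\rho C(\hat w)\le(1+3\epsilon)D(o)+\theta C(o),\qquad \rho=24m^2(\lfloor\log_2T\rfloor+2).\tag{4}$$

Here $\rho=O(\epsilon^{-4}\log2T)$. Inequality (4) can be summed over links, which need to share only their parameters.

Write the KAPC objective [1] as
$$F_{per}(W,R)=\sum_{i=1}^NF_i(w_i)+\Psi(W,R).$$
Here $R$ is the relationship cube, $F_i$ is the weighted local loss, and $\Psi$ contains the coaching and cube penalties. For a constant $\ell>0$, consider the following gradient implementation, with the Euclidean protocol of Theorem 6 on every link.

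1. Client $i$ synchronizes $w_{i,t}$, giving the server the copies $\hat W_t$.
2. The server sets $R_{t+1}=R_t-\nabla_R\Psi(\hat W_t,R_t)/\ell$. It synchronizes $d_{i,t}=\nabla_{w_i}\Psi(\hat W_t,R_t)/\ell$ with client $i$.
3. Client $i$ sets $w_{i,t+1}=w_{i,t}-\nabla F_i(w_{i,t})/\ell-\hat d_{i,t}$.

**Corollary 1.** Suppose $F_{per}\ge F^*$. Suppose also that $\nabla F_{per}$ and $\nabla\Psi$ are $\ell$-Lipschitz on a convex set containing all the points $(W_t,R_t)$ and $(\hat W_t,R_t)$. The total communication $C_{\rm tot}$ satisfies
$$\frac1{2\ell^2}\sum_{t=1}^T\|\nabla F_{per}(W_t,R_t)\|^2+\frac\theta\rho C_{\rm tot}\le\frac{F_{per}(W_1,R_1)-F^*}\ell+\inf\sum_{\rm links}\big((1+3\epsilon)D(o)+\theta C(o)\big).$$
The infimum is over all schedules for the $2N$ realized sequences.

Both statements are proved in Appendix F.

## 7 Conclusion

With a fixed quadratic error and constant slack, not knowing the future costs a factor $\Theta(\log L)$ in layer selection in the worst case, however the layers are coupled. The same method handles prefix and low-rank updates. For convex requests, dimension-free polylogarithmic guarantees extend exactly to superreflexive spaces, while coupled $\ell_1$ and $\ell_\infty$ errors can force a polynomial loss.

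The optimal dependence on $\epsilon$ and the exact power of $\log L$ for $p\ne2$ remain open. So do extensions to error norms that change during training and to finite-precision messages.

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** For the minimizer of (1), write
$$V=\frac1s\sum_i\|v_i-x\|^2,\qquad \bar c=\frac1s\sum_ic(v_i),\qquad U=\|o-x\|^2.$$
Replace a uniformly random $v_i$ by $o$. The mean moves by $\xi=(o-v_i)/s$, with $\mathbb E\xi=(o-x)/s$ and $\mathbb E\|\xi\|^2=(U+V)/s^2$. The variance $V$ changes in expectation by $(U-V)/s-(U+V)/s^2$.

The expected change in (1) is nonnegative. Multiplying it by $s$ gives
$$0\le-2\langle u-x,o-x\rangle+\frac{U+V}s+\frac1{s+1}\Big(U-V-\frac{U+V}s\Big)+2\lambda(c(o)-\bar c).$$
The two middle terms sum to $2U/(s+1)$. Assumption 1 gives $c(x)\le s\bar c$, and (2) follows. ∎

To verify the explicit rule in Section 4.1, work in one layer and use
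$$\langle u-x,o-x\rangle-\|o-x\|^2/s\le s\|u-x\|^2/4.$$
If $o\ne0$, the right side is at most $\lambda c_l$ when $x=0$. It equals $\lambda c_l/4\le\lambda c_l(1-1/s)$ when $x\ne0$. If $o=0$ and $x\ne0$, then $\langle u-x,-x\rangle\le-\tau_l^2=-\lambda c_l/s$. The case $o=x=0$ is immediate. Summing over layers gives the required inequality.

**Proof of Lemma 2.** Put $E_j=|\mathsf M_jf-\mathsf P_jf|^2$ and $H_j=|\mathsf M_jf-\mathsf M_{j+1}f|^2$. The $\mathsf M_j$ are nested orthogonal projections, so $\sum_jH_j\le|f|^2$.

Write the successive means on blocks of length $2^j$ as $f_{2i}=u_i-d_i$ and $f_{2i+1}=u_i+d_i$. Then
$$H_j=2^{j+1}\sum_i\|d_i\|^2,\qquad E_{j+1}=2^{j+1}\sum_i\|u_i-u_{i-1}\|^2.$$
Using $\|a-b\|^2\le\frac32\|a\|^2+3\|b\|^2$, we obtain
$$E_j=2^j\sum_i\Big(4\|d_i\|^2+\|(u_i-u_{i-1})-(d_i+d_{i-1})\|^2\Big)\le8H_j+\tfrac34E_{j+1}.$$
Finite support gives $E_j=O(2^{-j})$, so we may sum and rearrange. This yields $\sum_jE_j\le32|f|^2$.

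If every $\mathsf P$ in the definition of the bands is replaced by $\mathsf M$, the resulting components are orthogonal and have total squared norm at most $|f|^2$. The triangle inequality therefore gives
$$\Big(\sum_j|\mathsf B_jf|^2\Big)^{1/2}\le(1+2\sqrt{32})|f|\le\sqrt{160}\,|f|.\qquad∎$$

**Proof of Lemma 3.** Consider only slots and epochs that begin in $[0,K]$. Their outputs depend only on data before step $K$.

*One epoch.* Fix a level $j$ and an epoch. Let $\bar y,\bar o,\bar z$ be the constant values of $\mathsf B_jy,\mathsf B_jo,\mathsf B_jz$ on it. Number its considered slots $a=1,\ldots,n$, where $n\le m$. Let $v_a,h_a,x_a$ be the values computed in slot $a$, and let $g_a$ be the mean of $g$ on that slot. Put $v'_a=x_a+\eta(g_a-h_a)$. Since $h_{a+1}=g_a$,
$$v_1=\bar y,\qquad v_{a+1}=\frac{mv'_a+\bar y}{m+1}.$$

Decompose
$$\eta g_a=(v_a+\eta h_a-x_a)+(x_a-v_a)+(v'_a-x_a),$$
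and take the inner product with $2(\bar o-x_a)$. Apply Lemma 1 to the first term, and expand the other two as differences of squares. With $\chi_a=c(\bar o)-c(x_a)/(4m)$, this gives
$$\begin{aligned}2\eta\langle g_a,\bar o-x_a\rangle\le{}&\|\bar o-v_a\|^2-\|\bar o-v'_a\|^2-\|x_a-v_a\|^2\\&+\frac{\|\bar o-x_a\|^2}{2m}+\eta^2\|g_a-h_a\|^2+2\lambda_j\chi_a.\end{aligned}$$
Convexity of the squared norm gives both
$$\frac{\|\bar o-x_a\|^2}{2m}\le\frac{\|\bar o-v_a\|^2+\|x_a-v_a\|^2}m$$
and
$$\Big(1+\frac1m\Big)\|\bar o-v_{a+1}\|^2\le\|\bar o-v'_a\|^2+\frac{\|\bar z\|^2}m.$$
The distance terms therefore sum over $a$ to at most $(1+n/m)\|\bar z\|^2\le2\|\bar z\|^2$. Multiplying the summed inequality by $2^j/(2\eta)$ yields
$$\sum_a2^j\langle g_a,\bar o-x_a\rangle+\frac\mu{4m}\sum_ac(x_a)\le\frac{m2^j\|\bar z\|^2}{\eta m}+\frac\eta2\sum_a2^j\|g_a-h_a\|^2+\mu m\,c(\bar o).\tag{5}$$

*Cost of the comparator bands.* Let $j<J$, and let the epoch begin at $k_0$. Then $\bar o$ is a difference of two averages of $o$ within $[k_0-3m2^j,k_0)$. It is therefore a combination of the increments of $o$ in that window, with coefficients in $[-1,1]$. By Assumption 1, its cost is at most the sum of their costs. Each increment lies in at most three such windows per level.

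At level $J$, the first epoch has $\bar o=0$, and each later epoch has $c(\bar o)\le\Lambda$. Hence
$$\sum_{\text{levels, epochs}}c(\bar o)\le3JC_o+\Lambda\lfloor K/(m2^J)\rfloor.\tag{6}$$

*Summation.* Sum (5) over levels and epochs. Since the bands sum to $\mathsf P_\nu$, the inner products add up to the first sum in (3). Replacing a level's output costs at most the cost of the old output plus that of the new one, so $C_x\le2\sum c(x_a)$.

By Lemma 2, the squared terms total at most
$$\frac{160}{\eta m}|z|^2+16\eta|g|^2\le\frac\epsilon4\big(|z|^2+|g|^2\big).$$
Together with (6), this proves (3). ∎

## Appendix B: Proof of Theorem 1

Fix the requests received so far and an optimal schedule for them. Suppose $K$ steps have been completed. If step $k$ occurred in round $t$, set $o(k)=o_t$ and $\delta_k=\Delta_t$. Subadditivity gives $C_o\le\mathrm{OPT}$. With $\Sigma=\sum_{k<K}\delta_k^2$, we have
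$$|z|^2\le\Sigma,\qquad |g|^2\le\Sigma,\qquad \Sigma\ge K/\Gamma^2,\qquad \|\mathsf P_\nu z(k)\|\le1.$$

Call step $k$ *quiet* if $o$ is constant on $[k-2m+1,k]$. Each change of $o$ costs at least one, so at most $2m\,\mathrm{OPT}$ steps are not quiet.

At a quiet step, $\mathsf P_\nu o(k)=o(k)\in\mathcal S_t$. Hence
$$\langle\phi,\mathsf P_\nu y(k)-x(k)\rangle\ge\epsilon\delta_k-1.$$
The test in Algorithm 2 passes, and $\langle g(k),\mathsf P_\nu o(k)-x(k)\rangle\ge\epsilon\delta_k^2$.

At any other step, either $g(k)=0$ or the test passes. In both cases the same inner product is at least $-2\ge\epsilon\delta_k^2-3$. The first sum in (3) is therefore at least $\epsilon\Sigma-6m\,\mathrm{OPT}$.

The choice of $J$ gives $\Lambda K2^{-J}\le\epsilon\Sigma/4$. Lemma 3 now implies
$$\frac{\epsilon K}{4\Gamma^2}+\frac{C_x}{8m}\le3m(J+2)\,\mathrm{OPT}.$$
This holds after every step. Since $\mathrm{OPT}$ is finite, it bounds $K$, so each loop terminates. The stopping condition gives slack $\epsilon$. Finally, subadditivity gives $C(\hat w)\le C_x$. ∎

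## Appendix C: Proof of Theorem 2

Let $h=\lfloor\log_bL\rfloor-1$ and $a_j=\frac12(hb^j)^{-1/p}$ for $1\le j\le h$. Then $a_{j+1}\le a_j/2$. Draw independent uniform signs $\sigma_{l,j}$. For $1\le t\le2L$, define
$$w_t^l=\sum_{j:\,b^j\le t-l}a_j\sigma_{l,j},\qquad o_t^l=\mathbf 1[l\le t]\sum_{j=1}^ha_j\sigma_{l,j}.$$
At most $b^j$ layers $l\le t$ have $j$ as their first missing term, and each has error at most $2a_j$. Thus
$$\|o_t-w_t\|_p^p\le\sum_jb^j(2a_j)^p=1.$$
The schedule $o$ sends each layer once, so $\mathrm{OPT}\le L$.

The value $w_t^l$ is constant on the window $[l+b^j,l+b^{j+1})\subseteq[1,2L]$. Call $(l,j)$ *adverse* if the copy of layer $l$ just before this window differs from that value by at least $a_j$. The sign $\sigma_{l,j}$ has not yet been revealed at that time, so the pair is adverse with probability at least $1/2$.

If an adverse pair has no transmission of layer $l$ in its window, it contributes at least $(b-1)b^ja_j^p\ge8\alpha^p/h$ to
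$$\sum_t\|\hat w_t-w_t\|_p^p\le2L\alpha^p.$$
There are at most $Lh/4$ such pairs. The windows of each layer are disjoint, so the expected cost is at least $Lh/2-Lh/4=Lh/4$. Some fixed choice of signs attains this bound. ∎

## Appendix D: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Use Algorithm 2 with $\phi$ a separating functional of dual norm one. We replace the predictor within each epoch and choose new parameters:
$$\delta=\frac\epsilon{6(J+1)},\qquad \beta=\frac{\delta^{1-q}}{2\kappa},\qquad s=\big\lceil(12\tau/\delta)^{r/(r-1)}\big\rceil.$$
Let $m=2^\nu$, with $\nu\ge0$, be the least power of two that is at least $2^q\beta/\delta$. We keep the notation of Appendices A and B.

*The predictor.* On the first epoch of each level, output zero. This equals the comparator band, so these epochs contribute nothing.

On a later epoch of level $j$, let $\mathcal B$ be the closed ball of radius two about $\bar y$. It contains $\bar o$, because $\|\mathsf B_jz(k)\|\le2$. For $u\in\mathcal B$, define
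$$\bar c(u)=\min\{\mathbb E\,c(\xi):\xi\text{ is finitely supported in }\mathcal B,\ \mathbb E\xi=u\}.$$
By Carathéodory's theorem and compactness, the minimum is attained, and $\bar c$ is convex and lower semicontinuous. Also $\bar c\le c$. In slot $a$, let $u_a$ minimize over $\mathcal B$ the function
$$G_a(u)=\beta\psi(u-\bar y)+a2^{-j}\bar c(u)-\sum_{i<a}\langle g_i,u\rangle.$$

Average $s$ independent samples from a distribution attaining $\bar c(u_a)$. The average has expected cost at most $s\bar c(u_a)$. By Assumption 2(ii), its expected distance from $u_a$ is at most $4\tau s^{1/r-1}\le\delta/3$. Markov's inequality gives a point $x_a$ with
$$\|x_a-u_a\|\le\delta,\qquad c(x_a)\le3s\,\bar c(u_a).\tag{7}$$
Output such a point, chosen by a fixed rule.

*The estimate.* Comparing $u_a$ with the midpoint of $u_a$ and $u$ gives
$$G_a(u)\ge G_a(u_a)+\delta^{1-q}\|u-u_a\|^q.$$
The functional $g_a$ has norm at most one, and $\delta^{1-q}d^q-d\ge-\delta$ for $d\ge0$. Therefore
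$$G_a(u)-\langle g_a,u\rangle\ge G_a(u_a)-\langle g_a,u_a\rangle-\delta.$$
Apply this with $u=u_{a+1}$ for $a<n$, and with $u=\bar o$ for $a=n$. Since $G_{a+1}=G_a-\langle g_a,\cdot\rangle+2^{-j}\bar c$ and $G_1(u_1)\ge2^{-j}\bar c(u_1)$, summation gives
$$\sum_a\langle g_a,\bar o-u_a\rangle+2^{-j}\sum_a\bar c(u_a)\le2^q\beta+n\delta+n2^{-j}c(\bar o).$$
Use (7), $n\le m$ and $2^q\beta\le m\delta$, and multiply by $2^j$:
$$\sum_a2^j\langle g_a,\bar o-x_a\rangle+\frac1{3s}\sum_ac(x_a)\le3\delta m2^j+m\,c(\bar o).$$

At each level, the epochs beginning in $[1,K]$ have total length at most $K$. Summing with (6) yields
$$\sum_{k<K}\langle g(k),\mathsf P_\nu o(k)-x(k)\rangle+\frac{C_x}{6s}\le\frac\epsilon2K+3mJ\,\mathrm{OPT}+\frac\epsilon4K.$$
The quiet-step argument of Appendix B applies in any norm. It bounds the first sum below by $\epsilon K-6m\,\mathrm{OPT}$. Hence
$$\frac{\epsilon K}4+\frac{C_x}{6s}\le3m(J+2)\,\mathrm{OPT}.$$
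The protocol terminates and has ratio $18ms(J+2)$, which is of the stated order. ∎

**Proof of Theorem 4.** Theorem 3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Suppose $X$ is not superreflexive. James's theorem [21], [22] states that, for every $n$, there are $e_1,\ldots,e_n$ in the unit ball of $X$ and $\phi_1,\ldots,\phi_n$ in the dual unit ball with
$$\phi_i(e_j)=\tfrac12\mathbf 1[i\le j].$$
Take $n=2^T$, work in the span of the $e_j$, and start with $I_0=\{1,\ldots,n\}$. In round $t$, let $I_t$ be the left or right half of $I_{t-1}$, chosen uniformly. Request $w_t=0$ and $\mathcal S_t=\operatorname{conv}\{e_j:j\in I_t\}$.

The two possible sets are at distance at least $1/2$. The preceding copy is within $1/5$ of at most one of them, so the expected cost over $T$ rounds is at least $T/2$. The final point $e_j$ belongs to every request, so $\mathrm{OPT}\le1$. Since $T$ is arbitrary, statement 3 fails. ∎

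## Appendix E: Proof of Theorem 5

**Part (i).** Scale the tolerance to one, and put $b=\max\{2,\Lambda^{1/n}\}$. Maintain anchors $a_0,\ldots,a_{n-1}$ and vectors $u_0,\ldots,u_{n-1}$, initially zero, such that
$$c(u_j)\le b^{j+1},\qquad u_{n-1}=a_{n-1},\qquad \|a_j-a_{j+1}-u_j\|\le2\quad(j<n-1).$$
The copy is $\sum_ju_j$, which is within $2(n-1)$ of $a_0$.

Call $w_t$ *$j$-close* if $\|w_t-a_j-u\|\le2$ for some $u$ with $c(u)<b^j$. If $w_t$ is $0$-close, then $\|w_t-a_0\|\le2$, and nothing is sent.

Otherwise let $j\le n-1$ be the largest index for which $w_t$ is not $j$-close. If $j<n-1$, replace $u_j$ by a witness of $(j+1)$-closeness. If $j=n-1$, replace it by $w_t$. Set $u_i=0$ for $i<j$ and $a_i=w_t$ for $i\le j$. The invariants are preserved, so the stretch is at most $2n$. The update costs at most
$$b^{j+1}+\sum_{i\le j}b^{i+1}\le3b^{j+1}.$$

Let $t'$ be the previous round in which $a_j$ was set, with $t'=0$ and $w_0=0$ initially. An optimal schedule satisfies $\|w_t-w_{t'}-(o_t-o_{t'})\|\le2$. Since $w_t$ was not $j$-close, that schedule pays at least $b^j$ during $(t',t]$. These intervals are disjoint for each fixed $j$. Summing over the $n$ indices gives ratio $3nb$.

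**Part (ii).** Every coupled $\ell_1$ norm is also a coupled $\ell_\infty$ norm, because $\|u\|_1$ is the maximum of the signed sums of the entries of $u$. It suffices to treat $p=1$.

*The norm.* Choose an integer $Q\ge16(1+\alpha)L^2$. Layer $l$ is the space of real functions on $\{1,\ldots,Q\}^{L+1}$ that sum to zero over the strings with any given prefix of length $l$. Define
$$\|v\|=\sum_{l=1}^L\|v^l-v^{l+1}\|_1,\qquad v^{L+1}=0.$$
This is a coupled $\ell_1$ norm, and $\|v^l\|_1\le\|v\|$ for every $l$.

*The requests.* Draw a uniform string $\sigma$. Let $\pi_t$ be the uniform probability vector on the strings that agree with $\sigma$ in the first $t$ positions. For $1\le t\le L$, set
$$w_t^l=\mathbf 1[l\le t]\,(\pi_t-\pi_l),\qquad o_t^l=\mathbf 1[l\le t]\,(\pi_{L+1}-\pi_l).$$
These functions belong to layer $l$, and $\|o_t-w_t\|=\|\pi_{L+1}-\pi_t\|_1\le2$. With tolerance two, we have $\mathrm{OPT}\le L$, and the protocol must keep its error at most $2\alpha$.

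*A stale layer creates error.* Let $\phi_t(f)$ be the sum of $f$ over the strings whose $t$-th letter is $\sigma_t$. The function $\hat w_{t-1}^l$ is independent of $\sigma_t$ and has $\ell_1$ norm at most $2+2\alpha$. Thus
$$\mathbb E|\phi_t(\hat w_{t-1}^l)|\le(2+2\alpha)/Q.$$
By Markov's inequality and a union bound, with probability at least $1/2$ we have $|\phi_t(\hat w_{t-1}^l)|\le1/4$ for all $l,t\le L$. Work on this event.

Suppose $l<t\le T\le L$ and layer $l$ is not sent in rounds $t,\ldots,T$. For $e=w_T-\hat w_T$,
$$\phi_t(e^l)\ge1-\frac1Q-\frac14\ge\frac12.$$
On the other hand, $\phi_t$ vanishes on all of layer $t$, so $\phi_t(e^t)=0$. Hence
$$\sum_{i=l}^{t-1}\|e^i-e^{i+1}\|_1\ge\frac12.\tag{8}$$

*Counting transmissions.* Put $h=\lfloor4\alpha\rfloor+1$ and $b=\lfloor(L/2)^{1/h}\rfloor$. We may assume $b\ge2$, since otherwise the claimed bound is negative.

Fix $T\in[b^h,L]$ and set $t_j=T-b^j+1$ for $0\le j\le h$. For some $j<h$, every layer in $[t_{j+1},t_j)$ is sent during rounds $[t_j,T]$. Otherwise (8) would apply to $h$ disjoint ranges of indices and give $\|e\|\ge h/2>2\alpha$.

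Thus some window of $b^j$ rounds ending at $T$ has cost at least $(b-1)b^j$. Start at $T=L$, remove such a window, and repeat until fewer than $b^h\le L/2$ rounds remain. The removed windows are disjoint and cover at least $L/2$ rounds, so the cost is at least $(b-1)L/2$.

The expected cost is therefore at least $(b-1)L/4$, and some fixed $\sigma$ attains this bound. Since $b\ge(L/2)^{1/(4\alpha+1)}-1$, the claim follows. ∎

## Appendix F: Proofs of Theorem 6 and Corollary 1

**Proof of Theorem 6.** Use Algorithm 1 with the parameters of Section 4 and
$$J=\lfloor\log_2T\rfloor+2,\qquad \mu=\frac{\theta(1-\epsilon/2)}{6J}.$$
In round $t$, run $2m$ steps with $y(k)=w_t$. Set $g(k)=0$ in the first $m$ steps and $g(k)=w_t-x(k)$ in the last $m$. Let $\hat w_t$ be the closest point to $w_t$ among those last $m$ outputs.

Apply Lemma 3 with $K=2mT<m2^J$ and with $o(k)=o_t$ throughout round $t$. Then
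$$|z|^2=2mD(o),\qquad |g|^2\ge mD(\hat w),\qquad C_o=C(o),\qquad C_x\ge C(\hat w).$$
In the second half of round $t$, we have $\mathsf P_\nu o(k)=o_t$, and
$$2\langle g(k),o_t-x(k)\rangle=2\langle g(k),g(k)-z(k)\rangle\ge\|g(k)\|^2-\|z(k)\|^2.$$
Consequently, (3) gives
$$\frac m2\Big(1-\frac\epsilon2\Big)D(\hat w)+\frac\mu{8m}C(\hat w)\le\frac m2(1+\epsilon)D(o)+3\mu mJ\,C(o).$$
Divide by $\frac m2(1-\epsilon/2)$ and use $(1+\epsilon)/(1-\epsilon/2)\le1+3\epsilon$. This is (4). ∎

**Proof of Corollary 1.** The joint update of $(W,R)$ equals $-(\nabla F_{per}(W_t,R_t)+e_t)/\ell$, where
$$\|e_t\|^2\le2\ell^2\sum_i\big(\|\hat w_{i,t}-w_{i,t}\|^2+\|\hat d_{i,t}-d_{i,t}\|^2\big).$$
Smoothness gives
$$F_{per}(W_{t+1},R_{t+1})\le F_{per}(W_t,R_t)-\frac{\|\nabla F_{per}(W_t,R_t)\|^2-\|e_t\|^2}{2\ell}.$$
Summing over $t$ yields
$$\frac1{2\ell^2}\sum_t\|\nabla F_{per}(W_t,R_t)\|^2\le\frac{F_{per}(W_1,R_1)-F^*}\ell+\sum_{\rm links}D(\hat w).$$
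Add $(\theta/\rho)C_{\rm tot}$ to both sides and apply (4) on each link. ∎
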